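\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One majorant to avoid the Gaussian trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carvalho, Costa, Mour\~ao and Oliveira showed that their Zeta Neural Networks (ZeNNs) converge almost surely as the width grows, and that their higher cumulants survive in the limit. We give a short proof of both facts, based on two observations:
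i) One random variable dominates the networks of all widths at all inputs, up to a fixed weight;
ii) This variable is integrable to every order that the parameters allow, by the triangle inequality.
Convergence of the networks is then the Weierstrass test, and convergence of the cumulants is dominated convergence. No tail probability and no cumulant has to be estimated. The argument also identifies the limiting cumulants as those of the infinite network.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A randomly initialized multi-layer perceptron, in the usual normalization, becomes Gaussian as its width grows. Zeta Neural Networks (ZeNNs) were introduced by Carvalho, Costa, Mour\~ao and Oliveira~\cite{ZeNN} to escape this \emph{Gaussian trap}. The result that gives their paper its title, \cite[Theorem 2.2]{ZeNN}, says that a ZeNN converges almost surely and computes its limiting cumulants. It rests on the convergence theorem \cite[Theorem 2.1]{ZeNN}.

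The purpose of this note is to derive both theorems from a single inequality, using only textbook measure theory. No result of~\cite{ZeNN} is used.

\subsection{The asymptotic behavior of ZeNNs}

Fix a continuous activation $\sigma:\R\to\R$ and $\alpha>0$. A point $\hat\theta=(W^{(2)},b^{(2)},W^{(1)},b^{(1)})\in\R^4$ determines a perceptron, and a sequence $\theta=(\hat\theta_j)_{j\geq1}$ determines a ZeNN of each width $N$:
\begin{equation}\label{eq:zenn}
p_{\hat\theta}(x)=W^{(2)}\sigma\big(W^{(1)}x+b^{(1)}\big)+b^{(2)},
\qquad
f^N_\theta(x)=\sum_{j=1}^N \frac{1}{j^{\alpha}}\,p_{\hat\theta_j}(jx).
\end{equation}
We write the growth condition $|\sigma(t)|\lesssim 1+|t|^k$ of~\cite{ZeNN}, where $k\in\N$, in the equivalent form
\begin{equation}\label{eq:growth}
|\sigma(t)|\leq C(1+|t|)^k\qquad\text{for all } t\in\R .
\end{equation}
For random parameters and $\alpha>k+1$, the two theorems are obtained in~\cite{ZeNN} by separate arguments.

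\emph{Convergence is proved through tail probabilities.} On each compact set, the probability that two partial sums beyond $N$ differ by more than $\epsilon$ is estimated. The divergence set is then written as a countable union of countable intersections of such events.

\emph{The cumulants are estimated one neuron at a time.} The $r$-th cumulant of a perceptron is bounded by a sum, over the compositions of $r$, of products of moments. Each moment is bounded through a chain of inequalities, and the resulting bounds are summed over $j$.

\subsection{The introduction of the majorant}

Both arguments can be replaced by the following object.

\begin{definition}
Assume \eqref{eq:growth}. The \emph{size} of the $j$-th neuron and the \emph{majorant} of the network are
\[
M_j=C\,|W^{(2)}_j|\,\big(1+|W^{(1)}_j|+|b^{(1)}_j|\big)^k+|b^{(2)}_j|,
\qquad
S=\sum_{j=1}^\infty j^{k-\alpha}M_j\in[0,\infty].
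\]
\end{definition}

Since $1+|Wjx+b|\leq j(1+|x|)(1+|W|+|b|)$, condition \eqref{eq:growth} gives
\begin{equation}\label{eq:key}
\big|\,j^{-\alpha}p_{\hat\theta_j}(jx)\,\big|\ \leq\ (1+|x|)^k\,j^{k-\alpha}M_j
\qquad\text{for all } j\geq 1,\ x\in\R .
\end{equation}
This is the only estimate on the network that we need.

\subsection{The majorant's contributions}

By \eqref{eq:key}, the network \emph{converges} as soon as $S$ is finite (Theorem~\ref{thm:convergence}), and its \emph{$r$-th cumulant converges} as soon as $S\in L^r$ (Theorem~\ref{thm:cumulants}). The second point is where most is saved. We pass to the limit in the whole network, so the convergence of the series of cumulants is a consequence and needs no estimate of its own. We also learn that its sum is the cumulant of the infinite network, which is what one needs in order to conclude that this network is not Gaussian.

Two complements are included, and neither is used in these proofs. Proposition~\ref{prop:sharp} shows how the moment hypothesis of \cite[Theorem 2.1]{ZeNN} has to be read. Theorem~\ref{thm:features} is the remaining theorem of~\cite{ZeNN}, on the tangent kernel. Its original proof is already short, and we only trim it and add one degenerate case.

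\subsection{Related results}

The Gaussian limit of wide networks goes back to Neal~\cite{Neal}, and the constant limiting tangent kernel to Jacot, Gabriel and Hongler~\cite{Jacot}. Unequal neurons have been used several times to obtain other limits. Sell and Singh~\cite{SellSingh} proved the almost sure existence of infinitely wide networks with Lipschitz activation and Gaussian weights of decaying variance. Lee et al.~\cite{Lee} obtained mixtures of Gaussian processes from random per-neuron variances. Caron et al.~\cite{Caron} obtained a random limiting kernel, and feature learning, from deterministic scalings that include power laws. These models do not have the frequency factor $j$ of \eqref{eq:zenn}. For the ZeNN theorems themselves, the only earlier proofs that we know are those of~\cite{ZeNN}.

None of our tools is new. That a series with summable expected absolute values converges almost surely is Beppo Levi's theorem. Summing the norms of the terms is a standard way to construct random functions; see \cite[Section 2]{DashtiStuart}. The additivity of cumulants and their continuous dependence on the moments are classical; see~\cite{Mattner}. The finite width identity \eqref{eq:finite} below is obtained as in~\cite{ZeNN}, and a termwise bound similar to \eqref{eq:key} also starts the tail estimate there. Our contribution is to sum that bound before doing anything else, and to use the sum for both theorems.

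\section{Main theoretical results: finite versus infinite width}

We state the results here and prove them in the appendices. The $\hat\theta_j$ are random vectors in $\R^4$ on a common probability space, $|\hat\theta_j|$ is the $\ell^1$ norm, and $\zeta$ is the Riemann zeta function. The first result needs no independence.

\begin{theorem}[Convergence; {\cite[Theorem 2.1]{ZeNN}}]\label{thm:convergence}
Assume \eqref{eq:growth}, $\alpha>k+1$ and $\sup_j\E M_j<\infty$. Then, with probability one, the networks $f^N_\theta$ converge uniformly on every compact subset of $\R$ to the continuous function
\[
f^\infty_\theta(x)=\sum_{j=1}^\infty \frac{1}{j^{\alpha}}\,p_{\hat\theta_j}(jx),
\]
and this series converges absolutely for every $x\in\R$.
\end{theorem}

\begin{remark}[The moment hypothesis]\label{rem:moments}
The main text of~\cite{ZeNN} asks for uniformly bounded ``first moments''. The version proved there, Theorem A.1, asks for the first $k$ moments, and its proof factors expectations by treating $W^{(2)}_j$ as independent of $(W^{(1)}_j,b^{(1)}_j)$. Under those assumptions
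\[
\E M_j=C\;\E|W^{(2)}_j|\;\E\big(1+|W^{(1)}_j|+|b^{(1)}_j|\big)^k+\E|b^{(2)}_j|
\]
is bounded, so Theorem~\ref{thm:convergence} contains that result. It also covers arbitrarily dependent parameters with uniformly bounded moments of order $k+1$, because
\begin{equation}\label{eq:size}
M_j\leq (C+1)\big(1+|\hat\theta_j|\big)^{k+1}.
\end{equation}
If ``first moments'' is taken to mean only $\sup_j\E|\hat\theta_j|<\infty$, the statement is false. The exact range for that hypothesis is $\alpha>2k+1$; see Appendix~\ref{app:moments}.
\end{remark}

For the second result, let the $\hat\theta_j$ be independent copies of a random vector $\hat\theta$, whose four coordinates may be dependent. Write $\kappa_r(X)$ for the $r$-th cumulant of a random variable $X\in L^r$, and set
\[
\lambda^{(r)}(x)=\kappa_r\big(p_{\hat\theta}(x)\big),\qquad
\lambda^{(r)}_N(x)=\kappa_r\big(f^N_\theta(x)\big).
\]

\begin{theorem}[Escape from the Gaussian trap; {\cite[Theorem 2.2]{ZeNN}}]\label{thm:cumulants}
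Fix $x\in\R$ and an integer $r\geq1$. Whenever the cumulants on the right are defined,
\begin{equation}\label{eq:finite}
\lambda^{(r)}_N(x)=\sum_{j=1}^N\frac{\lambda^{(r)}(jx)}{j^{r\alpha}} .
\end{equation}
Assume also \eqref{eq:growth}, $\alpha>k+1$ and $\E M_1^r<\infty$. Then the conclusion of Theorem~\ref{thm:convergence} holds, $f^\infty_\theta(x)\in L^r$, and
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\lambda^{(r)}_N(x)=\sum_{j=1}^\infty\frac{\lambda^{(r)}(jx)}{j^{r\alpha}}=\kappa_r\big(f^\infty_\theta(x)\big)\in\R .
\end{equation}
\end{theorem}

By \eqref{eq:size}, the condition $\E M_1^r<\infty$ holds when $\hat\theta$ has a finite moment of order $r(k+1)$. It therefore holds for every $r$ when the moments of $\hat\theta$ are finite, as assumed in~\cite{ZeNN}.

\begin{remark}[The limit is not Gaussian]
At $x=0$, formula \eqref{eq:limit} reads
\[
\kappa_r\big(f^\infty_\theta(0)\big)=\zeta(r\alpha)\,\lambda^{(r)}(0).
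\]
So $f^\infty_\theta(0)$ is not Gaussian if $\lambda^{(r)}(0)\neq0$ for some $r\geq3$. This is the conclusion of \cite[Remark 2.3]{ZeNN}. It uses the last equality in \eqref{eq:limit}, which is left implicit there.
\end{remark}

The last result is deterministic and allows any $\alpha>0$. It concerns the tangent kernel
\[
K^N_\theta(x,y)=\big\langle\nabla_\theta f^N_\theta(x),\nabla_\theta f^N_\theta(y)\big\rangle ,
\]
and its limit $K^\infty_\theta(x,y)$ when this exists in $\R$. At points where $\sigma$ is not differentiable, $\dot\sigma$ may be given any fixed values.

\begin{theorem}[The kernel depends on the parameters; {\cite[Theorem 2.5]{ZeNN}}]\label{thm:features}
Fix $x,y\in\R$, and let $\dot\sigma$ exist and be nonzero on a nonempty open set $J\subset\R$. Put
\[
u=W^{(1)}_1x+b^{(1)}_1,\qquad v=W^{(1)}_1y+b^{(1)}_1,\qquad U=\{\theta:\ u,v\in J\}.
\]
Then $U$ is open and nonempty, and $\theta\mapsto K^N_\theta(x,y)$ is not constant near any point of $U$, for any $N\geq1$. The same holds for $K^\infty_\theta(x,y)$ near any point of $U$ at which it exists. If $\R\setminus J$ is finite, then $u,v\in J$ for Lebesgue almost every $(W^{(1)}_1,b^{(1)}_1)$, so that $U$ has full measure.
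\end{theorem}

\appendix

\section{Proof of Theorem \ref{thm:convergence}}

\begin{proof}
By monotone convergence, $\E S\leq\zeta(\alpha-k)\sup_j\E M_j<\infty$, so $S<\infty$ almost surely. On this event, \eqref{eq:key} and the Weierstrass test show that the series converges absolutely and uniformly on every compact set. Its terms are continuous, hence so is its sum.
\end{proof}

\section{Proof of Theorem \ref{thm:cumulants}}

Recall that, for $X\in L^r$,
\[
\kappa_r(X)=i^{-r}\,\frac{d^r}{dt^r}\Big|_{t=0}\log\E e^{itX}.
\]
Characteristic functions of independent variables multiply, so $\kappa_r$ is additive on independent sums. By the chain rule, $\kappa_r(aX)=a^r\kappa_r(X)$, and $\kappa_r(X)$ is a fixed polynomial in $\E X,\dots,\E X^r$.

\begin{proof}
Additivity and homogeneity, applied to \eqref{eq:zenn}, give \eqref{eq:finite}. Under the further hypotheses Theorem~\ref{thm:convergence} applies, so $f^N_\theta(x)\to f^\infty_\theta(x)$ almost surely. By \eqref{eq:key} and the triangle inequality for series in $L^r$,
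\[
\sup_N|f^N_\theta(x)|\leq(1+|x|)^kS,
\qquad
\|S\|_{L^r}\leq\zeta(\alpha-k)\,\|M_1\|_{L^r}<\infty .
\]
By dominated convergence, $f^\infty_\theta(x)\in L^r$ and the first $r$ moments of $f^N_\theta(x)$ converge to those of $f^\infty_\theta(x)$. Since $\kappa_r$ is a polynomial in these moments, $\lambda^{(r)}_N(x)\to\kappa_r(f^\infty_\theta(x))$. Together with \eqref{eq:finite}, this is \eqref{eq:limit}.
\end{proof}

\begin{remark}
The estimates in~\cite{ZeNN} also show that the $j$-th term of the series in \eqref{eq:limit} is $O(j^{-r(\alpha-k)})$. We did not need this rate, but it is not lost. If $\E|X|^r=1$, the first $r$ moments of $X$ lie in $[-1,1]$, and a polynomial is bounded on $[-1,1]^r$. By homogeneity, $|\kappa_r(X)|\leq c_r\E|X|^r$ for all $X\in L^r$, and \eqref{eq:key} gives the rate.
\end{remark}

\section{The kernel and feature learning}

The idea of varying an outer weight is taken from~\cite{ZeNN}. The case $xy=-1$ needs a separate argument if $N=1$ is to be included.

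\begin{proof}[Proof of Theorem \ref{thm:features}]
The set $U$ is open, and it contains every $\theta$ with $W^{(1)}_1=0$ and $b^{(1)}_1\in J$. If $\R\setminus J$ is finite, it excludes only finitely many lines in the $(W^{(1)}_1,b^{(1)}_1)$ plane. The four parameters of the first neuron contribute
\[
h=1+\sigma(u)\sigma(v)+(1+xy)\big(W^{(2)}_1\big)^2\dot\sigma(u)\dot\sigma(v)
\]
to $K^N_\theta(x,y)$, and the other contributions do not involve $\hat\theta_1$. Changing $\hat\theta_1$ therefore shifts every $K^N_\theta(x,y)$, and the limit if it exists, by the change in $h$. So it suffices to show that $h$ is not constant near any point of $U$.

If $xy\neq-1$, vary $W^{(2)}_1$. If $xy=-1$, then $x\neq y$, so $u$ and $v$ can be varied independently. By Rolle's theorem $\sigma$ is injective on each interval in $J$. Move $v$ slightly, if necessary, so that $\sigma(v)\neq0$, and then vary $u$.
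\end{proof}

\section{The moment hypothesis in Theorem \ref{thm:convergence}}\label{app:moments}

Here we justify the last assertion of Remark~\ref{rem:moments}, which is the case $q=1$ of the following.

\begin{proposition}\label{prop:sharp}
Let $0<q\leq k+1$. Assume \eqref{eq:growth} and $\sup_j\E|\hat\theta_j|^q<\infty$. If $\alpha>k+(k+1)/q$, the conclusion of Theorem~\ref{thm:convergence} holds. If $\alpha\leq k+(k+1)/q$, it can fail with probability one, even for independent $\hat\theta_j$.
\end{proposition}

\begin{proof}
Put $s=q/(k+1)\leq1$. By \eqref{eq:size}, $\sup_j\E M_j^s<\infty$. If $s(\alpha-k)>1$, the sum $\sum_j(j^{k-\alpha}M_j)^s$ has finite mean, and it is at least $S^s$. So $S<\infty$ almost surely, and the Weierstrass test applies as before.

For the second claim, let the $\xi_j$ be independent, with $\xi_j=j^{1/q}$ with probability $1/j$ and $\xi_j=0$ otherwise. Take $\sigma(t)=t^k$, zero biases and $W^{(1)}_j=W^{(2)}_j=\xi_j$, so that $\E|\hat\theta_j|^q=2^q$. By the second Borel--Cantelli lemma, almost surely $\xi_j\neq0$ for infinitely many $j$. For these $j$, the $j$-th term of the network at $x=1$ equals $j^{k+(k+1)/q-\alpha}\geq1$, so the series diverges.
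\end{proof}

The case $q=k+1$ shows that the range $\alpha>k+1$ in Theorem~\ref{thm:convergence} is sharp. The case $q=k$ shows that $k$ moments do not suffice in that range if the coordinates of $\hat\theta_j$ may be dependent. Finally, take $q=1$ and replace $W^{(2)}_j$ by $1$ in the example. All parameters are then independent, and the nonzero terms equal $j^{2k-\alpha}$. So for $k\geq2$, moments of order one do not suffice even under full independence.

\end{document}
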